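\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\indep}{\perp \!\!\! \perp}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Independent Causes of Missingness and the Available-Case No Self-Censoring Model:\\ A Characterization for Non-Monotone Categorical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Missing at random (MAR) is the usual benchmark for monotone missing data. For non-monotone data there are many competing assumptions, including no self-censoring (NSC), and few principles for choosing among them. We study one such principle: if a model allows each of two causes of missingness, it should allow both to operate independently in the same study. MAR and NSC violate it. For categorical outcomes with full support and positive complete-case probabilities, we characterize all models that obey this principle, identify the outcome distribution, and fit every two-pattern data distribution without ruling out any value of the missing outcomes. Those that do not depend on category labels have a unique largest member, which we call available-case NSC. The others are proportional hazards departures from it. Available-case NSC coincides with MAR on monotone patterns and places no equality constraints on the observed data, although it does imply inequalities. Some restriction is unavoidable: with three or more binary outcomes, no nonparametric saturated, identified model is closed under further completely random data loss. We also give a closed-form estimator. For an event probability, its asymptotic variance has a bound free of the number of outcomes when all conditional complete-case probabilities are at least a constant greater than one half, and one half cannot be lowered.
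\end{abstract}

\section{Introduction}

The data from a longitudinal study are seldom incomplete for only one reason. Some participants leave after a poor result, others skip a visit, and occasionally a specimen is lost. The analyst usually sees only the combined effect, a non-monotone pattern of missing values, and must choose an assumption under which the outcome distribution is identified. When dropout is the only problem, missing at random (MAR) is the accepted starting point. For non-monotone patterns, MAR is much harder to motivate \citep{robinsgill}.

Many alternatives have been proposed. They include the complete-case missing value restriction \citep{little}, permutation missingness \citep{robins}, pattern graphs \citep{chen}, and the no self-censoring (NSC) model \citep{shpitser,sadinle,malinsky}. \citet{ren} developed multiple imputation under NSC, proved that for binary outcomes NSC and MAR share only the missing completely at random (MCAR) mechanisms, and argued for NSC as a benchmark. They also pointed out the central difficulty. These models are nonparametric saturated, meaning that each reproduces every strictly positive observed-data distribution, so the data cannot choose among them. Recent work studies the mechanisms behind MAR \citep{mathur}, conditions weaker than MAR \citep{mks}, and saturated graphical models \citep{saki}. We know of no result that singles out a benchmark among all models for the missingness mechanism.

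In this paper we obtain such a result from a requirement suggested by the opening example. If an assumption holds for each of two causes of missingness, it should still hold when both operate, independently given the outcomes. Neither MAR nor NSC has this property. Indeed, MAR dropout combined with completely random loss of specimens can violate both (Section 2.5).

Our main result, Theorem \ref{thm:main}, concerns categorical outcomes with full support and positive complete-case probabilities. It characterizes the models that meet this requirement, identify the outcome distribution, and can fit any data with a single incomplete pattern without ruling out any value of the missing outcomes. No graphical, parametric or smoothness structure is assumed. If the model is also unaffected by relabeling the categories, then every mechanism in it must satisfy
\begin{equation}
M_k\indep Y_k~|~Y_{-k},\ \{M_j=0\text{ for all }j\in S\},\qquad\text{for every $k$ and every set $S\not\ni k$},
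\label{eq:ansc}
\end{equation}
where $M_k$ indicates that the outcome $Y_k$ is missing. Conversely, the model defined by (\ref{eq:ansc}) has all the required properties. We call it \emph{available-case no self-censoring} (ANSC). A form of no self-censoring is thus a consequence of requirements that do not mention self-censoring, but it is a different form from the one in current use. If invariance to labels is dropped, the only additional freedom is a proportional hazards sensitivity function. The same requirements therefore determine both the benchmark and the form of its sensitivity analysis.

ANSC coincides with MAR on monotone patterns and has a full-dimensional part that can be simulated by tossing independent coins. It is not saturated, and Theorem \ref{thm:imp} shows that this cannot be repaired. With three or more binary outcomes, every saturated analysis can be made to change its population-level answer by deleting further values completely at random.

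Several ingredients come from earlier work. \citet{gillrobins} showed that coarsening at random in successive phases need not be coarsening at random, although it can remain identified. \citet{mk} studied ignorability when there are several causes of missingness. Our mechanisms use the shock construction of \citet{marshall}, and their parameters are a version of the log-mean linear parameters of \citet{roverato}. When each cause removes a single outcome, they reduce to the model with conditionally independent indicators of \citet{mohan}. Our identifying recursion is that of \citet{sadinle}, applied to cumulative probabilities in place of pattern probabilities. To our knowledge, the model (\ref{eq:ansc}), its characterization and the impossibility theorem are new.

In Section 2, we define ANSC, describe estimation and sensitivity analysis, prove the characterization, and relate the model to MAR and NSC. In Section 3, we study the asymptotic variance of the estimator. Section 4 gives a small application, and Section 5 discusses the scope of the results.

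\section{Methods}

Let $Y=(Y_1,\ldots,Y_K)$ take values in $\cY=\cY_1\times\cdots\times\cY_K$, where each $\cY_k$ is finite with at least two elements. We identify the vector of indicators with the set $M=\{k:M_k=1\}\subseteq[K]=\{1,\ldots,K\}$. For $U\subseteq[K]$, we write $y_U$ and $y_{-U}$ for the coordinates of $y$ inside and outside $U$. A \emph{$U$-fiber} is a subset of $\cY$ obtained by fixing $y_{-U}$. A function is \emph{free of} $y_U$ if it is constant on every $U$-fiber. The letter $T$ always denotes a nonempty subset of $[K]$.

An \emph{outcome law} is a strictly positive probability mass function $p$ on $\cY$. A \emph{mechanism} is a conditional distribution $\pi(U|y)=P(M=U|Y=y)$ with $\pi(\emptyset|y)>0$ for all $y$. Other patterns may have probability zero. The pair $(p,\pi)$ generates the \emph{observed-data law}
$$
q(U,y_{-U})=\sum_{y_U}p(y)\pi(U|y).
$$
We write $c(y)=q(\emptyset,y)$ and consider only observed-data laws with $c>0$. A \emph{model} is any set of mechanisms, each of which may be paired with any outcome law.

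The \emph{superposition} of two mechanisms is the law of $M'\cup M''$, where $M'$ and $M''$ are drawn from the two mechanisms independently given $Y$. Superposition with an MCAR mechanism is called \emph{random loss}. Random loss can be applied to incomplete records directly, so it also acts on observed-data laws.

\subsection{Available-Case No Self-Censoring Model}

NSC requires $M_k\indep Y_k~|~Y_{-k},M_{-k}$, and so conditions on the exact status of every other outcome. ANSC conditions only on the availability of some of them. In particular, the choice $S=\emptyset$ in (\ref{eq:ansc}) gives $M_k\indep Y_k~|~Y_{-k}$. We denote the set of ANSC mechanisms by $\cA$.

It is convenient to describe a mechanism by the cumulative probabilities $F_U(y)=P(M\subseteq U|Y=y)$. These are positive, and $F_{[K]}=1$. By M\"obius inversion they determine $\pi$, and there are unique real functions $\lambda_T$ such that
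\begin{equation}
F_U(y)=\exp\Big(-\sum_{T\not\subseteq U}\lambda_T(y)\Big),\qquad U\subseteq[K],
\label{eq:haz}
\end{equation}
namely $\lambda_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\log F_U$. We call these the \emph{hazards} of the mechanism, although they may be negative. Under superposition the $F_U$ multiply, so the hazards add. A mechanism is MCAR exactly when its hazards are constants.

\begin{lemma}
A mechanism is ANSC if and only if $\lambda_T$ is free of $y_T$ for every $T$.
\label{lem:haz}
\end{lemma}

\begin{proof}
With $U=[K]\setminus S$, condition (\ref{eq:ansc}) says that $F_{U\setminus\{k\}}/F_U$ is free of $y_k$ whenever $k\in U$. By (\ref{eq:haz}),
$$
\log\big(F_U/F_{U\setminus\{k\}}\big)=\sum_{T:\,k\in T\subseteq U}\lambda_T .
$$
Sufficiency is immediate. Necessity follows, for each fixed $k$, by induction on $|U|$.
\end{proof}

Every array of nonnegative hazards defines a mechanism. For each $T$ independently, let a cause strike with probability $1-e^{-\lambda_T(y)}$ and remove all outcomes in $T$. Then $M\subseteq U$ exactly when no cause with $T\not\subseteq U$ strikes, which gives (\ref{eq:haz}). We denote by $\cA^+$ the ANSC mechanisms with nonnegative hazards. In $\cA^+$ each cause on its own is MAR of the simplest kind, since one block is removed with a probability that depends on the remaining outcomes. Their combination is generally missing not at random, because one cause can remove the values that triggered another. Every mechanism in $\cA$ enters $\cA^+$ after a random loss with large enough constant hazards.

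\subsection{Identification and Imputation under ANSC}

The observed-data law is equivalent, through a triangular linear system, to the available-case probabilities $Q_U(y_{-U})=P(M\subseteq U,\,Y_{-U}=y_{-U})$. These satisfy
\begin{equation}
Q_U(y_{-U})=\sum_{y_U}p(y)F_U(y),\qquad U\subseteq[K].
\label{eq:Q}
\end{equation}
Since $Q_\emptyset=c$, substituting (\ref{eq:haz}) shows that (\ref{eq:Q}) is equivalent to
\begin{equation}
p(y)=c(y)\exp\Big(\sum_T\lambda_T(y)\Big),\qquad
Q_U(y_{-U})=\sum_{y_U}c(y)\exp\Big(\sum_{T\subseteq U}\lambda_T(y)\Big)\quad(U\ne\emptyset).
\label{eq:fit}
\end{equation}
When $\lambda_U$ is free of $y_U$, it can be taken outside the sum over $y_U$. This gives Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{Fitting the ANSC model to an observed-data law $q$ with $c>0$}
\begin{algorithmic}[1]
\For{each nonempty $U\subseteq[K]$, in order of increasing size}
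\State $\lambda_U(y_{-U})\gets\log Q_U(y_{-U})-\log\sum_{y_U}c(y)\exp\big(\sum_{T\subsetneq U}\lambda_T(y_{-T})\big)$;
\EndFor
\State $p(y)\gets c(y)\exp\big(\sum_T\lambda_T(y_{-T})\big)$;
\State $\pi(U|y)\gets\sum_{V\subseteq U}(-1)^{|U\setminus V|}F_V(y)$, with $F$ given by (\ref{eq:haz});
\State \Return $\Psi(q)=p$ and $\pi$;
\end{algorithmic}
\label{alg}
\end{algorithm}

\begin{proposition}
For every observed-data law $q$ with $c>0$, $\Psi(q)$ is an outcome law. Moreover:
\begin{enumerate}
\item[(a)] $q$ is generated by an ANSC mechanism if and only if the fitted $\pi$ is nonnegative. In that case the fitted pair is the only ANSC pair that generates $q$.
\item[(b)] The laws generated by $\cA^+$ contain a nonempty open subset of the simplex of observed-data laws.
\item[(c)] $\Psi(q)$ is unchanged by random loss, whether or not $q$ is generated by an ANSC mechanism.
\end{enumerate}
\label{prop:fit}
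\end{proposition}

\begin{proof}
By induction on $|U|$, the algorithm gives the unique solution of (\ref{eq:fit}) in which each $\lambda_T$ is free of $y_T$. The equation for $U=[K]$ says that $\sum_yp(y)=1$, and $\sum_U\pi(U|y)=F_{[K]}(y)=1$. With Lemma \ref{lem:haz}, this proves (a). For (b), take an ANSC mechanism with strictly positive hazards. It generates a strictly positive $q$, and by continuity the fitted hazards remain positive near $q$. For (c), a random loss with cumulative probabilities $t_U$ replaces $Q_U$ by $t_UQ_U$. Equation (\ref{eq:Q}) is then solved by the same $p$, with the constant hazards of the loss added to $\lambda$.
\end{proof}

When the fitted $\pi$ is nonnegative, a record with pattern $U$ is imputed by drawing $y_U$ with probability proportional to $p(y)\pi(U|y)$. If only some causes are thought to operate, the other hazards are zero and their steps can be omitted. For example, dropout and single missed visits give $2K-1$ causes, which together produce all $2^K$ patterns.

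There is also a direct link to NSC. Replace each record by all the records obtainable from it by hiding further values. The resulting stacked population has full-data law proportional to $p(y)F_U(y)$. It satisfies NSC exactly when $F_U/F_{U\setminus\{k\}}$ is free of $y_k$ for all $k\in U$, that is, when the original mechanism is ANSC. At the population level, therefore, NSC imputation of the stacked data fills the entirely missing records with draws from $p$.

\subsection{Sensitivity Analysis under ANSC}

A \emph{sensitivity function} is a family $s=(s_T)$ of fixed functions $s_T:\cY\to(0,\infty)$. Let $\cA_s$ be the set of mechanisms whose hazards have the form
\begin{equation}
\lambda_T(y)=s_T(y)\,g_T(y_{-T})
\label{eq:ph}
\end{equation}
for some real functions $g_T$, and let $\cA_s^+$ be the subset with all $g_T\ge0$. The choice $s=1$ gives ANSC. For binary outcomes one might take $s_T(y)=\exp(\gamma\sum_{k\in T}y_k)$, so that each positive outcome multiplies by $e^\gamma$ the hazard of every cause that would remove it. Proportional hazards sensitivity models were used for dropout by \citet{srr}.

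\begin{lemma}
Fix $s$. For every observed-data law with $c>0$, the system (\ref{eq:fit}) has exactly one solution of the form (\ref{eq:ph}), and the resulting $p$ is an outcome law.
\label{lem:s}
\end{lemma}

\begin{proof}
Suppose $g_T$ is known for all $T\subsetneq U$. On each $U$-fiber, the equation for $U$ reads $Q_U=\sum_{y_U}w(y)e^{s_U(y)g_U}$ with known $w>0$. The right side is an increasing bijection from $g_U\in\mathbb R$ onto $(0,\infty)$, and $Q_U>0$. The equation for $U=[K]$ again normalizes $p$.
\end{proof}

\subsection{Characterization of ANSC}

We now consider an arbitrary model $\cM$ and the following requirements.
\begin{enumerate}
\item[(A1)] \textbf{Identification.} If $\pi,\pi'\in\cM$ and the pairs $(p,\pi)$ and $(p',\pi')$ generate the same observed-data law, then $p=p'$.
\item[(A2)] \textbf{Independent causes.} The superposition of any two members of $\cM$, not necessarily distinct, belongs to $\cM$.
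\item[(A3)] \textbf{Two-pattern data.} For every $T$, each observed-data law with $c>0$ that is concentrated on the patterns $\emptyset$ and $T$ is generated by some pair $(p,\pi)$ with $\pi\in\cM$, such that $\pi(T|y)>0$ whenever $q(T,y_{-T})>0$.
\item[(A4)] \textbf{Labels.} Permuting the categories of any outcome maps $\cM$ to itself.
\end{enumerate}
Requirement (A1) concerns only the outcome law, not the mechanism. Requirement (A3) is a weak substitute for saturation, and its last clause says that no value of the missing block is ruled out. Both MAR \citep{gvr} and the complete-case missing value restriction satisfy (A1), (A3) and (A4). Those three requirements alone therefore do not determine the analysis.

\begin{theorem}
A model $\cM$ satisfies (A1)--(A3) if and only if it is closed under superposition and
$$
\cA_s^+\subseteq\cM\subseteq\cA_s
$$
for some sensitivity function $s$. Each $s_T$ is unique up to a positive factor free of $y_T$. In particular, the maximal models satisfying (A1)--(A3) are exactly the models $\cA_s$.
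\label{thm:main}
\end{theorem}

\begin{proof}
Suppose first that $\cA_s^+\subseteq\cM\subseteq\cA_s$. Lemma \ref{lem:s} gives (A1). Given a two-pattern law, solve
$$
\sum_{y_T}c(y)\big(e^{s_T(y)g_T(y_{-T})}-1\big)=q(T,y_{-T})
$$
for $g_T\ge0$, set all other hazards to zero, and take $p=ce^{s_Tg_T}$. This gives (A3).

Now assume (A1)--(A3). We first construct $s$, and then show in three further steps that $\cM$ has no member outside $\cA_s$.

\medskip\noindent\emph{Step 1: single causes have proportional hazards.}
Fix $T$ and a $T$-fiber $B$. Let $H$ be the set of functions $h$, positive on $B$ and zero elsewhere, such that the mechanism with $\lambda_T=h$ and all other hazards zero belongs to $\cM$. By (A2), $H$ is closed under addition.

For $r>0$, consider the observed-data law that gives mass $c_0$ to each complete record and mass $c_0r$ to the incomplete record corresponding to $B$, where $c_0$ is a normalizing constant. Outcome laws are positive, so the mechanism supplied by (A3) can remove only the block $T$, and only when $y\in B$. Its hazard $h$ therefore belongs to $H$, and
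\begin{equation}
\sum_{y\in B}\big(e^{h(y)}-1\big)=r .
\label{eq:r}
\end{equation}
The same argument with $r=0$ shows that $\cM$ contains the mechanism with no missingness.

If $h,h'\in H$, then $h-h'$ cannot take both signs. Otherwise there would be a positive function $c$ on $\cY$ with $\sum_{y\in B}c(y)(e^{h(y)}-e^{h'(y)})=0$. After rescaling $c$, the functions $ce^h$ and $ce^{h'}$ would be distinct outcome laws. Paired with the hazards $h$ and $h'$, they would generate the same observed-data law, contrary to (A1).

Apply this to $mh$ and $nh'$ for all positive integers $m$ and $n$. No rational number can lie strictly between two values of $h/h'$ on $B$, so this ratio is constant. Thus $H$ consists of positive multiples of one function, which we use to define $s_T$ on $B$. Since (\ref{eq:r}) has a solution in $H$ for every $r>0$, every positive multiple occurs. Doing this for all $T$ and $B$, and superposing, gives $\cA_s^+\subseteq\cM$.

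\medskip\noindent\emph{Step 2: any member can be imitated after adding enough missingness.}
Fix a member of $\cM$, with hazards $u_T$. For a constant $G\ge0$, the mechanism with hazards $u_T+Gs_T$ belongs to $\cM$ by Step 1 and (A2). Pair it with an arbitrary outcome law $p$, and apply Lemma \ref{lem:s} to the resulting observed-data law. Write the solution as $g_T=G+d_T$, where $d_T$ is free of $y_T$, and let
$$
\Delta_T=s_Td_T-u_T
$$
be the fitted hazard minus the true hazard. Both sets of hazards solve the second equation in (\ref{eq:fit}) with the same $c$. Hence, on every $U$-fiber,
\begin{equation}
\sum_{y_U}p(y)F_U(y)\Big\{\exp\Big(\sum_{T\subseteq U}\Delta_T(y)\Big)-1\Big\}=0,
\label{eq:balance}
\end{equation}
where $F$ corresponds to the hazards $u_T+Gs_T$. It follows that $\sum_{T\subseteq U}\Delta_T$ is neither positive throughout the fiber nor negative throughout it. Since $d_U$ is constant on the fiber, we obtain, in the supremum norm,
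$$
\|d_U\|\le\frac{1}{\min_y s_U(y)}\Big(\sum_{T\subseteq U}\|u_T\|+\sum_{T\subsetneq U}\|s_T\|\,\|d_T\|\Big).
$$
By induction, $\max_T\|d_T\|\le C$ for a constant $C$ that depends on $u$ and $s$ but \emph{not on $p$ or $G$}.

From now on take $G=C$. Then every $g_T$ is nonnegative, so the fitted hazards define a mechanism in $\cA_s^+\subseteq\cM$. With the fitted outcome law, this mechanism generates the same observed-data law as the true pair. By (A1), the fitted outcome law is $p$. The first equation in (\ref{eq:fit}) now gives
\begin{equation}
\sum_T\Delta_T(y)=0\qquad\text{for all }y.
\label{eq:total}
\end{equation}
Equations (\ref{eq:balance}) and (\ref{eq:total}) hold for every $p$. The functions $d_T$ vary with $p$ within a bounded set, while $F$ is fixed.

\medskip\noindent\emph{Step 3: concentrating the outcome law.}
List the points of $\cY$ in any order, and give the $i$-th point probability proportional to $\eps^i$. Let $\eps\to0$ along a sequence on which all the $d_T$ converge, and use $d_T$ and $\Delta_T$ for the limits. Conditionally on any fiber, the outcome law concentrates on the first point of that fiber. Divide (\ref{eq:balance}) by the probability of the fiber and pass to the limit. Since $F_U>0$,
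$$
\sum_{T\subseteq U}\Delta_T(x)=0\qquad\text{whenever $x$ is first in its $U$-fiber.}
$$
Such an $x$ is also first in its $T$-fiber for every $T\subseteq U$. Induction on $|U|$ therefore gives $\Delta_U(x)=0$ whenever $x$ is first in its $U$-fiber.

Put $v_T=u_T/s_T$, and let $\tau_T(x)$ be the first point of the $T$-fiber containing $x$. We have shown that $d_T(x)=v_T(\tau_T(x))$ for every $x$. The limit of (\ref{eq:total}) is thus
\begin{equation}
\sum_Ts_T(x)\big\{v_T(\tau_T(x))-v_T(x)\big\}=0,
\label{eq:order}
\end{equation}
and this holds for every $x$ and every ordering of $\cY$.

\medskip\noindent\emph{Step 4: exchanging two points.}
Suppose that some $v_T$ is not free of $y_T$, and let $U$ be maximal under inclusion among such sets. Choose $z$ and $z'$ in the same $U$-fiber with $v_U(z)\ne v_U(z')$. Choose $x$ in this fiber that differs from $z$ in every coordinate in $U$; it may equal $z'$. Compare an ordering that begins $z,z'$ with the ordering obtained by exchanging these two points.

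If $T\not\supseteq U$, the $T$-fiber of $x$ does not contain $z$, so $\tau_T(x)$ is the same in both orderings. If $T\supseteq U$, the fiber contains both points, so $\tau_T(x)$ changes from $z$ to $z'$. Subtracting the two instances of (\ref{eq:order}) gives
$$
\sum_{T\supseteq U}s_T(x)\{v_T(z)-v_T(z')\}=0 .
$$
The terms with $T\supsetneq U$ vanish by maximality, and the term with $T=U$ is nonzero. This contradiction shows that every $v_T$ is free of $y_T$. Hence $\cM\subseteq\cA_s$.

\medskip
Finally, if $\cA_s^+\subseteq\cA_{s'}$, the mechanism with hazards $s_T$ shows that each $s_T/s'_T$ is free of $y_T$, and then $\cA_s=\cA_{s'}$. This proves uniqueness. Since every $\cA_s$ is closed under superposition, it also proves the statement about maximal models.
\end{proof}

\begin{corollary}
Suppose that $\cM$ satisfies (A1)--(A3), and that it either satisfies (A4) or contains every MCAR mechanism. Then $\cA^+\subseteq\cM\subseteq\cA$, and the outcome law identified by $\cM$ is $\Psi(q)$. Thus ANSC is the unique largest model satisfying (A1)--(A4).
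\label{cor:main}
\end{corollary}

\begin{proof}
Take $s$ from Theorem \ref{thm:main} and fix $T$. It suffices to find a member of $\cM$ for which $\lambda_T$ is positive and free of $y_T$, since (\ref{eq:ph}) then makes $s_T$ free of $y_T$. If $\cM$ contains all MCAR mechanisms, take constant hazards. Under (A4), start with the mechanism whose only nonzero hazard is $\lambda_T=s_T$, and superpose its images under all relabelings of the outcomes in $T$. The resulting hazard is positive and invariant under these relabelings, hence free of $y_T$. Lastly, $\cA$ itself satisfies (A4) by its definition.
\end{proof}

\subsection{Relationship between ANSC, NSC and MAR}

The next result shows that ANSC extends the usual benchmark for dropout. It also determines how much of MAR and NSC survives the simplest additional cause of missingness. For $\eps\in(0,1)^K$, let $\pi^\eps$ be obtained from $\pi$ by also deleting each $Y_k$ independently with probability $\eps_k$. Every pattern has positive probability under $\pi^\eps$.

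\begin{theorem}
Let $\pi$ be a mechanism.
\begin{enumerate}
\item[(a)] If $\pi$ is monotone, then it is ANSC if and only if it is MAR.
\item[(b)] If $\pi$ is MAR and $\pi^\eps$ is MAR for some $\eps\in(0,1)^K$, then $\pi$ is MCAR.
\item[(c)] $\pi^\eps$ is NSC for all $\eps\in(0,1)^K$ if and only if, for every $k$ and $y_{-k}$, there is a set $B\ni k$ with the following property: under $\pi(\cdot|y)$, for each value of $y_k$, the indicators in $B$ are independent of the others, and their joint law does not depend on $y_k$. Every such $\pi$ is ANSC.
\end{enumerate}
\label{thm:rel}
\end{theorem}

\begin{proof}
(a) The possible patterns are $\emptyset$ and $D_j=\{j,\ldots,K\}$. Let $h_j(y)=P(M=D_j|M\subseteq D_j,Y=y)$. Then $F_U=\prod_{j:D_j\not\subseteq U}(1-h_j)$, so $\lambda_{D_j}=-\log(1-h_j)$ and all other hazards vanish. By Lemma \ref{lem:haz}, ANSC says that each $h_j$ is free of $y_{D_j}$. Since $\pi(D_j|y)=h_j\prod_{i<j}(1-h_i)$, induction on $j$ shows that this is equivalent to MAR.

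(b) We have
$$
\pi^\eps(U|y)=\prod_{j\notin U}(1-\eps_j)\sum_{V\subseteq U}\pi(V|y)\prod_{j\in U\setminus V}\eps_j .
$$
Take $U=W\cup\{k\}$ with $k\notin W$. The left side is free of $y_k$, and so is every term with $k\in V$. Induction on $|W|$ shows that $\pi(W|y)$ is free of $y_k$ as well. Hence no pattern probability depends on any $y_k$.

(c) Let $\Gamma_y(x)=E(\prod_{j\notin M}x_j\,|\,Y=y)$ under $\pi$. This polynomial has degree one in each variable, because $\pi(\emptyset|y)>0$. Its irreducible factors therefore involve disjoint blocks of variables. Normalize each factor to equal one at $(1,\ldots,1)$. Setting the other variables to one shows that each factor is the generating function of its block, so the blocks of indicators are independent given $Y=y$.

Under $\pi^\eps$, nothing is observed with probability $\Gamma_y(\eps)$, and only $Y_k$ is observed with probability $(1-\eps_k)\partial_k\Gamma_y(\eps)$. If NSC holds for all $\eps$, the rational function $\partial_k\Gamma_y/\Gamma_y$ is therefore free of $y_k$. Write the irreducible factor containing $x_k$ as $A_0+x_kA_1$, where $A_0$ and $A_1\neq0$ do not involve $x_k$. Then $\partial_k\Gamma_y/\Gamma_y=A_1/(A_0+x_kA_1)$ in lowest terms. The rational function thus determines the normalized factor, which is consequently free of $y_k$. Its block is the required $B$.

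Conversely, the stated property passes from $\pi$ to $\pi^\eps$. Under that property, the law of $M_k$ given $Y$ and the values of any subset of the other indicators is determined by the law of the block $B$, and so is free of $y_k$. This gives NSC for $\pi^\eps$ and ANSC for $\pi$.
\end{proof}

In particular, if the indicators never split into conditionally independent groups, NSC survives all such deletions only when the mechanism is MCAR.

For a numerical example, take two binary outcomes with $P(Y_1=1)=1/2$ and three independent causes. Participants leave before the first visit with probability $0.2$. They leave before the second visit with probability $h(Y_1)$, where $h(0)=0.1$ and $h(1)=0.5$. The first specimen is lost with a constant probability in $(0,1)$. This is MAR dropout plus random loss, so it is ANSC. It is not MAR, since the probability that both outcomes are missing depends on $Y_1$. The NSC formulas of \citet{sadinle} impute the patterns $\{1\}$ and $\{2\}$ correctly. For pattern $\{1,2\}$ they use the law proportional to
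$$
p(y)\,\pi(\{1\}|y)\,\pi(\{2\}|y)/\pi(\emptyset|y)\ \propto\ p(y)h(y_1).
$$
This is correct for the later dropouts in that pattern but not for the early ones. NSC therefore reports $P(Y_1=1)=1/2+0.2(5/6-1/2)=17/30$, however rarely specimens are lost.

It is natural to ask whether some other saturated model could avoid this behavior. Call a distribution of $Y$ \emph{compatible} with $q$ if it is the margin of some joint distribution of $(M,Y)$ that generates $q$.

\begin{theorem}
Let there be $K\ge3$ binary outcomes. Let $\Phi$ be any rule that assigns to each strictly positive observed-data law a compatible distribution of $Y$. For every $\eta>0$, there are such a law $q$, a law $q^*$ obtained from it by random loss, and an event whose probabilities under $\Phi(q)$ and $\Phi(q^*)$ differ by at least $1/3-\eta$. Consequently, no model that satisfies (A1) and is closed under random loss generates every strictly positive observed-data law.
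\label{thm:imp}
\end{theorem}

\begin{proof}
Take $K=3$ and $0<\eps<1/8$. For $k=1,2,3$, define a distribution $\mu_k$ on patterns by $\mu_k(\emptyset)=\eps^2$, $\mu_k(\{k\})=1-6\eps-\eps^2$, and $\mu_k(U)=\eps$ for the other six patterns. Let $q_k$ be the following observed-data law with pattern distribution $\mu_k$. In pattern $\{j\}$, each of the two observed values is a fair bit, and they agree with probability
$$
\eps-\frac{\eps^2(1/2-\eps)}{\mu_k(\{j\})}\in[\eps/2,\eps].
$$
In every other pattern, the observed values are independent fair bits. Each $q_k$ is strictly positive.

The conditional law $a_U$ of $Y_{-U}$ given $M\subseteq U$ is the same under $q_1$, $q_2$ and $q_3$. For $|U|=1$ it is the law of two fair bits that agree with probability $\eps$, and otherwise it is uniform. Thus the available-case probabilities of $q_k$ are $t_{k,U}\,a_U$, where $t_{k,U}=\mu_k(M\subseteq U)$. Apply to $q_k$ the random loss obtained by superposing the other two pattern distributions. The result has available-case probabilities $t_{1,U}t_{2,U}t_{3,U}\,a_U$. It is therefore the same strictly positive law $q^*$ for all three values of $k$.

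Let $E_k$ be the event that the two outcomes other than $Y_k$ differ. Every distribution compatible with $q_k$ gives $E_k$ probability at least $\mu_k(\{k\})(1-\eps)\ge1-8\eps$. Three bits cannot be pairwise different, so $\Phi(q^*)$ gives some $E_k$ probability at most $2/3$. Taking $8\eps\le\eta$ proves the first claim. For $K>3$, append independent fair bits, each missing independently with probability $1/2$. A model contradicting the last claim would define a rule $\Phi$ that is unchanged by random loss.
\end{proof}

The three incompatible pairwise distributions in this proof are the classical obstruction of \citet{vorobev}. \citet{berrett} use such incompatibility to test MCAR.

\section{Asymptotic Studies}

Let $f:\cY\to[0,1]$ and $\theta=Ef(Y)$. Given $N$ i.i.d.\ records with empirical law $\hat q$, we estimate $\theta$ by $\hat\theta=\sum_yf(y)\Psi(\hat q)(y)$. This is defined once every complete-case cell is occupied, which happens with probability tending to one. In the limit below, $K$ is fixed and $N\to\infty$.

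\begin{theorem}
Suppose that the mechanism is ANSC and $\pi(\emptyset|y)\ge\delta>0$ for all $y$.
\begin{enumerate}
\item[(a)] There is a unique family of functions $\phi_U(y_{-U})$ such that
\begin{equation}
E\big\{\phi_{M\cup U}(Y_{-(M\cup U)})\,\big|\,Y_{-U}\big\}=E\{f(Y)|Y_{-U}\},\qquad U\subseteq[K].
\label{eq:if}
\end{equation}
The error $\sqrt N(\hat\theta-\theta)$ is asymptotically normal with mean zero and variance $\sigma^2=\mathrm{Var}\{\phi_M(Y_{-M})\}$. If all $\pi(U|y)$ are positive, $\sigma^2$ is the efficiency bound in the ANSC model.
\item[(b)] If $\delta>1/2$, then $\sigma^2\le1/\{4(2\delta-1)^2\}$, for every $K$ and every outcome law.
\item[(c)] For each $\delta<1/2$ there is an $\alpha>0$ such that, for infinitely many $K$, some example with binary outcomes and all $\pi(U|y)$ positive has $\sigma^2\ge\exp(\alpha K/\log K)$.
\end{enumerate}
\label{thm:var}
\end{theorem}

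\begin{proof}
(a) The left side of (\ref{eq:if}) applies a stochastic matrix, indexed by the records $(U,y_{-U})$, to $\phi$. The matrix is triangular when records are ordered by $|U|$. Its diagonal entries are $P(M\subseteq U|Y_{-U}=y_{-U})\ge\delta$, so it is invertible.

The output of Algorithm \ref{alg} is a smooth function of $q$ in a neighborhood of the true law, within the space of signed arrays with total mass one. Throughout this neighborhood, $q(U,y_{-U})=\sum_{y_U}p(y)\pi(U|y)$ for the fitted $p$ and the fitted, possibly signed, $\pi$. At the true law, (\ref{eq:haz}) gives
$$
\frac{\partial F_U(y)}{\partial\lambda_T(y)}=-1\{T\not\subseteq U\}F_U(y)=P(M\cup T\subseteq U|y)-P(M\subseteq U|y).
$$
Thus the derivative of $\pi(\cdot|y)$ with respect to $\lambda_T(y)$ is the conditional law of $M\cup T$ minus that of $M$. Let dots denote derivatives along any smooth path through the true $q$, and hold $\phi$ fixed. Then
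$$
\sum_{U,\,y_{-U}}\dot q(U,y_{-U})\phi_U(y_{-U})
=\sum_y\dot p(y)E(\phi_M|Y=y)+\sum_TE\big\{\dot\lambda_T(Y_{-T})(\phi_{M\cup T}-\phi_M)\big\}.
$$
By (\ref{eq:if}) with $U=\emptyset$, we have $E(\phi_M|Y)=f(Y)$, so the first term is $\dot\theta$. Both $\phi_{M\cup T}$ and $\phi_M$ have conditional mean $E(f|Y_{-T})$ given $Y_{-T}$, so the second term is zero. The multinomial central limit theorem and the delta method give the stated limit. If all $\pi(U|y)>0$, Proposition \ref{prop:fit}(a) and continuity show that the model contains a neighborhood of $q$ in the simplex. Since $\hat q$ is efficient for the multinomial model, $\hat\theta$ is efficient.

(b) Let $D=\max|\phi-1/2|$. Subtract $1/2$ from both sides of (\ref{eq:if}) and evaluate at a record where this maximum is attained. This gives $\delta D-(1-\delta)D\le1/2$. Finally, $\sigma^2\le D^2$.

(c) For an MCAR mechanism, define $\nu$ by $\sum_{V\subseteq U}\nu(V)=1/F_U$. Cumulative sums multiply under convolution with respect to set union, so $\nu$ is the inverse of $\pi$ for that convolution. Hence $\sum_V\nu(V)=1$, and the solution of (\ref{eq:if}) is
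\begin{equation}
\phi_U=\sum_V\nu(V)\,E\{f(Y)|Y_{-(U\cup V)}\}.
\label{eq:mcar}
\end{equation}
Let $L=2^a-1$ and $K=aL$, and divide the outcomes into $L$ blocks of $a$ bits. Let the mechanism remove nothing with probability $\delta$, and otherwise remove one uniformly chosen block. Put $\beta=(1-\delta)/L$. Then $\nu$ is supported on unions of blocks, and its value on a union of $j$ blocks is the $j$-th forward difference at zero of $i\mapsto1/(\delta+\beta i)$. Its total over all such unions is
$$
b_j=\binom Lj\frac{(-\beta)^j\,j!}{\prod_{i=0}^j(\delta+\beta i)}
=\frac{(-1)^j}{\delta}\prod_{i=1}^j\frac{\beta(L-i+1)}{\delta+\beta i}.
$$
Since $\delta<1/2$, we can fix $\kappa\in(0,1)$ with $\rho=(1-\delta)(1-\kappa)/(\delta+\kappa)>1$. Take $a$ large enough that $J=\lfloor\kappa L\rfloor\ge1$. Then $|b_J|\ge\rho^J/\delta$, so for $d=J-1$ or $d=J$ we have $|\sum_{j\le d}b_j|\ge\rho^J/(2\delta)$.

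We choose the outcomes by the secret-sharing construction of \citet{shamir}. Draw a uniformly random polynomial of degree less than $L-d$ over the field with $2^a$ elements, and let the blocks encode its values at the $L$ nonzero points. Its constant term is determined by any $L-d$ blocks and is independent of any smaller set of blocks. Let $f$ indicate that the constant term lies in a fixed half of the field, with $f=0$ off the support of $Y$. Then $\theta=1/2$, and on the support (\ref{eq:mcar}) gives
$$
\phi_\emptyset(y)-\tfrac12=\big(f(y)-\tfrac12\big)\sum_{j\le d}b_j .
$$
The complete records with $y$ in the support therefore contribute at least $\rho^{2J}/(16\delta)>\rho^{2J}/8$ to $E(\phi_M-\theta)^2$. By (\ref{eq:mcar}), this contribution is continuous in the distribution of $Y$ and in the MCAR mechanism. The strict inequality thus persists when both are perturbed to be strictly positive, keeping $\pi(\emptyset)=\delta$. Since $L$ is of order $K/\log K$, the claim follows.
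\end{proof}

The role of one half parallels the threshold for norm-controlled inversion in convolution algebras studied by \citet{nikolski}.

NSC has no bound like (b), even for $K=2$. Take independent fair bits and an MCAR mechanism with $\pi(\emptyset)=\delta<1$ and $\pi(\{1\})=\pi(\{2\})=\eps$. Vary only the mean of $Y_1$ in pattern $\{2\}$. The Fisher information for this mean is $4\eps$, and NSC transfers the mean to the whole of pattern $\{1,2\}$. The NSC efficiency bound for $P(Y_1=1)$ is therefore at least $(1-\delta-\eps)^2/(4\eps)$, which diverges as $\eps\to0$.

\section{Application}

We illustrate the calculations with the Slovenian public opinion survey analyzed by \citet{rubin}. We use the two questions on attending the plebiscite and on supporting independence, and treat ``don't know'' as missing. The counts are in Table \ref{tab}. The parameter $\theta$ is the proportion who would answer yes to both.

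\begin{table}[ht]
\centering
\caption{Responses to two questions in the Slovenian survey ($N=2074$).}
\vspace*{.1in}
\begin{tabular}{l|ccc}
\hline
 & \multicolumn{3}{c}{Independence}\\
Attendance & Yes & No & Missing\\
\hline
Yes & 1439 & 78 & 159\\
No & 16 & 16 & 32\\
Missing & 144 & 54 & 136\\
\hline
\end{tabular}
\label{tab}
\end{table}

Algorithm \ref{alg} multiplies the two rows of complete cases by $1676/1517$ and $64/32$, multiplies the two columns by $1599/1455$ and $148/94$, and normalizes. The weighted counts are $1747.2$, $135.7$, $35.2$ and $50.4$, giving $\hat\theta=0.888$.

All fitted hazards are positive, so three independent causes reproduce the table exactly. One removes both answers with probability $0.051$. Another removes the answer on independence, with probability $0.095$ for those who would attend and $0.500$ for those who would not. The third removes the answer on attendance, with probability $0.090$ for supporters and $0.365$ for opponents.

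The NSC estimate from the same table is $0.867$. Suppose now that each recorded answer is lost independently with probability $0.2$ or $0.5$, and replace the table by its expected counts. The NSC estimate moves to $0.882$ and $0.886$, respectively, although the added loss is unrelated to anyone's opinion. The ANSC estimate remains $0.888$, by Proposition \ref{prop:fit}(c). This comparison illustrates invariance; it does not establish that either assumption is true of the survey.

\section{Discussion}

The choice between saturated models for non-monotone missing data has to be made on grounds other than fit. We have shown that closure under independent causes is a strong enough ground to determine the analysis. Together with identification, the two-pattern requirement and invariance to labels, it leads to ANSC and the functional $\Psi$. The resulting model agrees with MAR for dropout, and its submodel $\cA^+$ meets the criterion of direct simulation that \citet{ren} emphasize. The cost is that some observed-data laws are excluded. By Theorem \ref{thm:imp}, with three or more binary outcomes this cost is shared by every identified model that tolerates random loss.

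Identification here uses the fact that an outcome is missing as soon as any one cause removes it. For $K=2$, a general member of $\cA^+$ has the graph $Y_2\to M_1\leftrightarrow M_2\leftarrow Y_1$. This graph contains colluding paths, so by the completeness theorem of \citet{nabi} its graphical restrictions alone do not identify the full-data law.

ANSC remains an assumption, and satisfying its inequalities does not verify it. In $\cA^+$ the causes are independent given the outcomes, and they respond to the true outcomes whether or not those were recorded. A latent trait that drives several causes can violate the model, as can a clinician who reacts only to recorded values. Corollary \ref{cor:main} shows that no mechanism outside ANSC can be added to it while keeping both identification and closure under superposition.

Finally, our results concern finite outcome spaces with positive complete-case probabilities. The bound in Theorem \ref{thm:var}(b) is asymptotic and does not remove the problem of sparse tables. For large $K$ it will be necessary to restrict the set of causes and to model their hazards. Estimation under such restrictions, and the extension to continuous outcomes, are natural subjects for further work.

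\end{document}
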